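# A One-Step Proof of Ergodicity for Adaptive Hamiltonian Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof that the adaptive Hamiltonian Monte Carlo sampler of Wang, Mohamed and de Freitas is ergodic. The proof follows a single number: the probability mass that is already distributed as the target, counted separately for each parameter value. Each transition adds a fixed fraction of the remaining mass to this number, and each adaptation step removes a vanishing amount. No drift condition, coupling or Markov chain convergence theorem is needed. The same inequality bounds the total variation error after $t$ transitions by $O(t^{-1/2})$.

## 1. Introduction

Hamiltonian Monte Carlo (HMC) (Duane et al., 1987) depends on a step size and a number of leapfrog steps, and both are hard to choose. Wang et al. (2013) choose them by Bayesian optimization while the sampler runs. The samples then no longer form a Markov chain, so their convergence requires proof. The main theorem of that paper, its Proposition 3, states that the sampler is ergodic on a compact state space.

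The original proof rests on three outside results. A variant of a theorem of Roberts & Tweedie (1996) shows that the state space is a small set. The drift theorem of Meyn & Tweedie (1993) then gives convergence for each fixed parameter. Finally, the coupling theorem of Roberts & Rosenthal (2007) transfers this convergence to the adaptive process.

The shortest earlier route that we know replaces the drift theorem by Doeblin's theorem; see Sherlock et al. (2015) for this route with another sampler. It still has two stages: prove that a chain with a frozen parameter converges, then compare the adaptive process with that chain over a window of time. Recent work retains both stages (Brown & Rosenthal, 2024; Chotard, 2026). A different approach controls sample averages through Poisson's equation and martingales (Andrieu & Moulines, 2006; Laitinen & Vihola, 2024).

We work directly with one transition of the adaptive process. After recalling the sampler in sections 2 and 3, we do the following in section 4:

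- We prove the theorem from one scalar recursion, with no frozen chain and no comparison between processes.
- We obtain an explicit error bound that holds for every starting point and every rule for choosing new parameters.
- We show that the step size need not be restricted to a finite grid.

Several ingredients are borrowed. Wang et al. (2013) observed that it suffices to bound the moves that use one leapfrog step. Our bound on those moves is the usual Metropolis–Hastings calculation, as in Roberts & Tweedie (1996). Removing a multiple of the target from a law is Doeblin's argument (Doeblin, 1938; see also Forré, 2026), and the mass left over is the separation distance of Aldous & Diaconis (1987). Our contribution is to do this accounting for the state and the parameter jointly, so that it covers the adaptation as well.

## 2. Hamiltonian-based Monte Carlo Sampling

Let $\pi$ be a positive probability density on a compact set $\mathcal M\subset\mathbb R^d$. We also write $\pi$ for the corresponding distribution. HMC uses the gradient of the potential $U=-\log\pi$. We take $\nabla U$ to be bounded on $\mathcal M$, as it is whenever it is continuous. Wang et al. (2013) leave the regularity of the gradient unstated, but we show in section 4 that their proof requires this same condition.

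Fix a positive definite mass matrix $\mathbf M$, and let $\varphi$ be the density of $\mathcal N(0,\mathbf M)$. A leapfrog step of size $\epsilon>0$ sends $(\mathbf x,\mathbf p)$ to $(\mathbf y,\mathbf p')$, where

$$
\mathbf y=\mathbf x+\epsilon\,\mathbf M^{-1}\Big(\mathbf p-\frac{\epsilon}{2}\nabla U(\mathbf x)\Big),
\qquad
\mathbf p'=\mathbf p-\frac{\epsilon}{2}\nabla U(\mathbf x)-\frac{\epsilon}{2}\nabla U(\mathbf y).
\tag{1}
$$

For $\gamma=(\epsilon,L)$, with $L$ a positive integer, the kernel $P_\gamma$ moves from $\mathbf x$ as follows. It draws $\mathbf p\sim\varphi$ and, independently, a number of steps uniformly from $\{1,\dots,L\}$. It takes that many leapfrog steps and ends at some $(\mathbf y,\mathbf p')$. If $\mathbf y\in\mathcal M$, it accepts $\mathbf y$ with probability

$$
\min\Big\{1,\ \frac{\pi(\mathbf y)\varphi(\mathbf p')}{\pi(\mathbf x)\varphi(\mathbf p)}\Big\}.
\tag{2}
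$$

In all other cases it stays at $\mathbf x$.

## 3. Adaptive Hamiltonian Monte Carlo

Let $\Gamma$ be the set of allowed parameters. The sampler of Wang et al. (2013, Algorithm 2) runs HMC in blocks of $m$ transitions. After block $i$, it chooses a new parameter with probability $p_i=(\max\{i-k+1,1\})^{-1/2}$, where $k$ is a fixed positive integer.

We count time in single transitions. Put $a_t=p_i$ if $t+1=im$, and $a_t=0$ if $t+1$ is not a multiple of $m$. Then $a_t=O(t^{-1/2})$, and the sampler takes the following form.

> **Algorithm 1. Adaptive HMC.**
> Given $X_0\in\mathcal M$ and $\gamma_0\in\Gamma$, repeat for $t=0,1,2,\dots$
>
> 1. Draw $X_{t+1}\sim P_{\gamma_t}(X_t,\cdot)$, using fresh randomness.
> 2. Toss a coin, independent of everything so far, that shows heads with probability $a_t$.
> 3. On tails, set $\gamma_{t+1}=\gamma_t$. On heads, choose $\gamma_{t+1}\in\Gamma$ from the history of the run.

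In the original algorithm, the choice on heads maximizes an acquisition function built from a Gaussian process. We allow any measurable rule.

## 4. Analysis of Convergence

All sets below are Borel. For measures on $\mathcal M$, the inequality $\mu\ge\nu$ means that $\mu(A)\ge\nu(A)$ for every $A$. We write $\mu P(A)=\int\mu(d\mathbf x)P(\mathbf x,A)$ and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The law of $X$ is $\mathcal L(X)$.

**Definition 1 (Ergodicity).** *The adaptive sampler is ergodic if $\|\mathcal L(X_t)-\pi\|\to0$ for every initial state and every initial parameter.*

**Definition 2 (Target weight).** *The target weight $w(\mu)$ of a finite measure $\mu$ on $\mathcal M$ is the largest $c\ge0$ such that $\mu\ge c\pi$.*

The admissible values of $c$ form a closed subinterval of $[0,\mu(\mathcal M)]$ containing $0$, so a largest one exists.

**Proposition 3.** *Let $\pi$ be continuous, positive and bounded on the compact set $\mathcal M$. Let $\Gamma$ be finite, and suppose that $\pi P_\gamma=\pi$ for each $\gamma\in\Gamma$. Then adaptive HMC is ergodic. Moreover, there is a $\delta\in(0,1]$, independent of the initial values and of the rule used on heads, such that*

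$$
\|\mathcal L(X_{t+n})-\pi\|\ \le\ (1-\delta)^n+\frac1\delta\,\sup_{u\ge t}a_u
\qquad(t\ge0,\ n\ge1).
\tag{3}
$$

*Proof.* We first find $\delta\in(0,1]$ with

$$
P_\gamma(\mathbf x,\cdot)\ge\delta\pi\qquad\text{for all }\mathbf x\in\mathcal M,\ \gamma\in\Gamma.
\tag{4}
$$

With probability $1/L$, the kernel $P_\gamma$ takes a single leapfrog step. By (1), the map $\mathbf p\mapsto\mathbf y$ is then an affine bijection of $\mathbb R^d$, with $d\mathbf p=\epsilon^{-d}\det\mathbf M\,d\mathbf y$ and

$$
\mathbf p=\frac{\mathbf M(\mathbf y-\mathbf x)}{\epsilon}+\frac\epsilon2\nabla U(\mathbf x),
\qquad
\mathbf p'=\frac{\mathbf M(\mathbf y-\mathbf x)}{\epsilon}-\frac\epsilon2\nabla U(\mathbf y).
$$

Both momenta are bounded over $\mathbf x,\mathbf y\in\mathcal M$, so $\varphi(\mathbf p)$ and $\varphi(\mathbf p')$ are at least some $\kappa_\gamma>0$. Counting only the accepted single-step moves, (2) gives, for $A\subseteq\mathcal M$,

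$$
P_\gamma(\mathbf x,A)
\ \ge\ \frac{\det\mathbf M}{L\epsilon^d}\int_A\min\Big\{\frac{\varphi(\mathbf p)}{\pi(\mathbf y)},\frac{\varphi(\mathbf p')}{\pi(\mathbf x)}\Big\}\pi(\mathbf y)\,d\mathbf y
\ \ge\ \frac{\kappa_\gamma\det\mathbf M}{L\epsilon^d\,\sup\pi}\,\pi(A).
$$

The least of these finitely many constants serves as $\delta$. Taking $A=\mathcal M$ shows that $\delta\le1$.

Now split the law of $X_t$ according to the current parameter, and add up the target weights:

$$
\mu_t^\gamma(A)=\Pr(X_t\in A,\ \gamma_t=\gamma),
\qquad
w_t=\sum_{\gamma\in\Gamma}w(\mu_t^\gamma)\in[0,1].
$$

Fix $\gamma$ and let $c=w(\mu_t^\gamma)$. The kernel $P_\gamma$ preserves $c\pi$, and (4) applies to the nonnegative remainder $\mu_t^\gamma-c\pi$. Hence

$$
\mu_t^\gamma P_\gamma
= c\pi+(\mu_t^\gamma-c\pi)P_\gamma
\ \ge\ \big[c+\delta\big(\mu_t^\gamma(\mathcal M)-c\big)\big]\pi .
$$

The coin is independent of $(X_{t+1},\gamma_t)$, and tails leaves the parameter unchanged. Hence

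$$
\mu_{t+1}^\gamma\ \ge\ (1-a_t)\,\mu_t^\gamma P_\gamma .
$$

Combine these two inequalities and sum the weights over $\gamma$. Since $\sum_\gamma\mu_t^\gamma(\mathcal M)=1$, we get $w_{t+1}\ge(1-a_t)[w_t+\delta(1-w_t)]$. The bracket is at most $1$, so

$$
1-w_{t+1}\ \le\ (1-\delta)(1-w_t)+a_t .
\tag{5}
$$

Finally, $\mathcal L(X_t)\ge w_t\pi$, so $\pi(A)-\Pr(X_t\in A)\le1-w_t$ for every $A$. Applying this also to the complement of $A$ gives $\|\mathcal L(X_t)-\pi\|\le1-w_t$. Iterating (5) $n$ times and summing a geometric series now yields (3). Since $a_t\to0$, letting $t$ and $n$ tend to infinity proves ergodicity. $\square$

The remaining comments are not needed for the proof.

**The rate.** At time $T\ge1$, take $t=\lfloor T/2\rfloor$ and $n=\lceil T/2\rceil$ in (3). This gives $\|\mathcal L(X_T)-\pi\|=O(T^{-1/2})$, uniformly in the initial values. Any other schedule with $a_t\to0$ also gives ergodicity.

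**The gradient.** The proof of Wang et al. (2013) starts from the inequality $Q(\mathbf x,\cdot)\ge\xi\nu$ for all $\mathbf x\in\mathcal M$. Here $Q$ is the kernel with one leapfrog step, $\xi>0$, and $\nu$ is a probability measure. This inequality already forces $\nabla U$ to be bounded.

To see this, suppose that $|\nabla U(\mathbf x_j)|\to\infty$ along distinct points $\mathbf x_j\in\mathcal M$. By (1), the proposal from $\mathbf x_j$ is Gaussian, with a fixed covariance and a mean tending to infinity. Thus $Q(\mathbf x_j,A_j)\to0$ for $A_j=\mathcal M\setminus\{\mathbf x_j\}$. But $A_j\cup A_{j+1}=\mathcal M$, so

$$
\xi\ \le\ \xi\nu(A_j)+\xi\nu(A_{j+1})\ \le\ Q(\mathbf x_j,A_j)+Q(\mathbf x_{j+1},A_{j+1})\ \to\ 0,
$$

a contradiction. Neither proof, therefore, treats gradients that are unbounded on $\mathcal M$, and ours covers every target that the original covers.

**A continuous step size.** Let $\Gamma=[\epsilon_-,\epsilon_+]\times\{1,\dots,L_+\}$ with $\epsilon_->0$, and keep the other hypotheses. The momenta in the proof are bounded uniformly over $\Gamma$, so (4) still holds. Define measures on $\Gamma$ by

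$$
\rho_0=0,\qquad \rho_{t+1}=(1-a_t)\big[\rho_t+\delta\big(\mathcal L(\gamma_t)-\rho_t\big)\big].
$$

Then $\mathcal L(X_t,\gamma_t)\ge\pi\otimes\rho_t$, by induction on $t$. Indeed, the HMC transition preserves $\pi\otimes\rho_t$ and sends the nonnegative remainder to at least $\delta\,\pi\otimes(\mathcal L(\gamma_t)-\rho_t)$. The coin then costs at most a factor $1-a_t$. The numbers $w_t=\rho_t(\Gamma)$ satisfy (5), and (3) follows as before.

## 5. Discussion and Conclusion

The difficulty with adaptation is that the parameter depends on the state. Even if $X_t$ has law $\pi$, the next state need not. Splitting the law by the value of the parameter removes this difficulty, because each piece is moved by a single kernel that preserves $\pi$. Mixing and adaptation then appear as the two terms of (5), and ergodicity follows from a geometric series.

The argument uses the independent coin that is built into this sampler, and it is not a proof of the general theorem of Roberts & Rosenthal (2007). It does apply to any family of $\pi$-invariant kernels that satisfies (4) and is adapted in this way. This includes Riemann manifold HMC whenever (4) holds for its implicit integrator. That sampler is not part of the original proposition, and we have not verified (4) for it.
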